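# Clustering of High-Dimensional Data with Missing Entries: Sharp Thresholds for Relaxed Fusion Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poddar and Jacob analyzed an $\ell_0$ fusion penalty for clustering incomplete data, and replaced it by $\ell_\alpha$ or $H_1$ penalties for computation. We ask how many missing entries these relaxations tolerate. For a fixed number of incoherent clusters with independent bounded noise and random sampling, we show that the global minimizers are governed, in the high-dimensional limit, by an explicit finite-dimensional problem. At small noise and small regularization, each $\ell_\alpha$ penalty with $0<\alpha\le1$ has a sharp sampling threshold. It is a positive constant, however well separated the clusters are. Two equal clusters give the lowest threshold, which is $2/3$ for $\alpha=1$ and of order $(4/9)^{1/\alpha}$ in general. For $K$ equal, equidistant clusters, the tolerated fraction of missing entries is only of order $K^{-2/(2-\alpha)}$. For such clusters we also find the critical bandwidth of the $H_1$ penalty in the limit of low sampling and weak regularization.

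## 1. Introduction

Fusion methods cluster a dataset by giving every point its own estimate of a cluster centre and penalizing the differences between these estimates. Points whose estimates coincide form a cluster. The best known example is the convex sum-of-norms (SON) method [1]. For complete data, its clusters have been characterized by subgradient conditions [2], and sufficient conditions for recovery are known [3, 4]. It is also known to fail on nearby balls [5].

Less is known when entries are missing. SON was adapted to incomplete data in [6], without a recovery guarantee. Poddar and Jacob [7, 8] analyzed an $\ell_0$ fusion penalty, and proposed non-convex $\ell_\alpha$ and $H_1$ penalties as computable substitutes. Their analysis does not cover these substitutes. More recently, Guan [9] studied the asymptotics of $k$-means with missing entries in fixed dimension. Even [10] found statistical and low-degree thresholds for Gaussian mixtures with missing entries, up to logarithmic factors. For a fixed number of clusters, the sampling rates in [10] vanish as the dataset grows. To our knowledge, no sampling threshold has been determined for a relaxed fusion penalty, even the convex one.

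In this paper, we determine such thresholds for the global minimizers of the relaxed problem of [7]. We let the numbers of points and features grow, with a fixed number of incoherent clusters. The analysis reduces the non-convex problem to one with a single centre and a single radius per cluster. It reveals a failure that the $\ell_0$ penalty does not have. The missing entries of a cluster can be moved towards the other clusters without changing the fit to the data. This breaks the cluster apart, but shortens its distances to the others. For an $\ell_\alpha$ penalty, the exchange is profitable below a constant sampling rate, which we identify. For equal cluster sizes, the $H_1$ penalty can still estimate the centres at arbitrarily low sampling rates, provided its bandwidth and weight shrink with the rate.

## 2. Clustering using relaxed fusion penalties

### 2.1 Background

We consider $N$ points in $\mathbb R^P$, divided into $K\ge2$ clusters $C_k$ of sizes $\pi_kN$. Point $i$ belongs to cluster $k(i)$ and is modelled as $x_i=c_{k(i)}+n_i$. Each entry is observed independently with probability $p\in(0,1)$. The diagonal matrix $S_i$ projects onto the observed entries of $x_i$. All vector norms are Euclidean unless marked, and
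$$q=1-p,\qquad r=p/q .$$

After rescaling $\lambda>0$, the relaxed problem of [7] is to minimize, over $U=(u_1,\dots,u_N)$,
$$J(U)=\frac1N\sum_i\|S_i(u_i-x_i)\|^2+\lambda R(U),\qquad R(U)=\frac1{N^2}\sum_{i,j}\phi(\|u_i-u_j\|).\tag{1}$$
We write $\phi(t)=\psi(t^2)$, and assume that $\psi$ is continuous, strictly increasing and strictly concave, with $\psi(0)=0$. This includes:

- **$\ell_\alpha$ penalty:** $\phi(t)=t^\alpha$ with $0<\alpha\le1$. The case $\alpha=1$ is SON. We put $\beta=\alpha/2$.
- **$H_1$ penalty:** $\phi(t)=1-e^{-t^2/2\sigma^2}$.

A *solution* is a global minimizer of $J$. It is *exact* if $u_i=u_j$ holds precisely when $k(i)=k(j)$. Its *centre error* is $\frac1N\sum_i\|u_i-c_{k(i)}\|^2$.

### 2.2 Central Assumptions

Unless stated otherwise, we use the following asymptotic counterparts of the assumptions in [7].

**A.1: Cluster separation.** The number $K$, the proportions $\pi_k>0$ and the distances $\|c_k-c_l\|$ are fixed. The smallest distance is $\delta>0$.

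**A.2: Cluster size.** The noise entries are independent of each other and of the sampling. They have mean zero, variance $\tau^2/P$ and magnitude $O(P^{-1/2})$, where $\tau\ge0$.

**A.3: Feature concentration.** $P\|c_k-c_l\|_\infty^2\le\mu_0\|c_k-c_l\|^2$ for a fixed $\mu_0$.

**A.4: Problem size.** $N,P\to\infty$ with $\log N=o(P)$ and $\log P=o(N)$.

The parameters $p,\tau,\phi,\lambda$ are fixed in this limit, except where a statement covers all $\lambda$ at once. "With high probability" (w.h.p.) means with probability tending to one.

For noiseless data under these assumptions, w.h.p. every two points from different clusters disagree on a commonly observed feature. The $\ell_0$ problem of [7] then succeeds for every fixed $p>0$. The thresholds below are therefore caused by the relaxation.

### 2.3 Theoretical Guarantees

A *state* is a pair $\zeta=(m,\rho)$, consisting of a centre $m$ and a radius $\rho\ge0$. The results use the following quantities:

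- Cost of fitting a cluster with radius $\rho$, at distance $s$ from its true centre:
$$G(s,\rho)=p\min\{(s-y)^2+(\tau-z)^2:\ ry^2+pz^2\le\rho^2\}.\tag{2}$$
- Interaction of two states, and its defect:
$$\Gamma(\zeta,\zeta')=\psi(\|m-m'\|^2+\rho^2+\rho'^2),\qquad D(\zeta,\zeta')=\Gamma(\zeta,\zeta')-\tfrac12\Gamma(\zeta,\zeta)-\tfrac12\Gamma(\zeta',\zeta').$$
- Reduced energy of $K$ states $\zeta_k=(m_k,\rho_k)$, where $s_k=\|m_k-c_k\|$:
$$\mathcal E(m,\rho)=\sum_k\pi_kG(s_k,\rho_k)+\lambda\sum_{k,l}\pi_k\pi_l\,\Gamma(\zeta_k,\zeta_l).\tag{3}$$
The terms $k=l$ are included. The set $\mathcal M$ of minimizers has all its centres in the convex hull of the $c_k$ (Appendix A). Up to isometry, it does not depend on $N$ or $P$.
- Summary of a solution: $\bar m_k$ is the mean of $u_i$ over $C_k$, and $\bar\rho_k^2$ is the mean of $\|u_i-\bar m_k\|^2$ over $C_k$.

**Lemma 2.1.** *For each $b>0$ there is a bounded nondecreasing function $\chi$, with $\chi(\eta)\to0$ as $\eta\to0$, with the following property. Let $S$ be an orthogonal projection, and let $d,n,w$ have norm at most $b$, with $w\perp d$. Suppose that $\|Sd\|^2-p\|d\|^2$, $\|Sn\|^2-p\tau^2$ and $\langle Sn,d\rangle$ have magnitude at most $\eta$. Then*
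$$\|S(d+n-w)\|^2\ge G(\|d\|,\|w\|)-\chi(\eta).$$

**Lemma 2.2.** *We have $D(\zeta,\zeta')\ge0$, with equality only for $\zeta=\zeta'$. Give each point $i$ a state $\zeta^i=(a_i,t_i)$. For each $k$, let $Z_k,Z_k'$ be the states of two uniformly chosen points of $C_k$, all choices being independent. Then*
$$\frac1N\sum_iG(\|a_i-c_{k(i)}\|,t_i)+\frac\lambda{N^2}\sum_{i,j}\Gamma(\zeta^i,\zeta^j)=\mathbb E\,\mathcal E(Z_1,\dots,Z_K)+\lambda\sum_k\pi_k^2\,\mathbb E D(Z_k,Z_k').\tag{4}$$

The first lemma bounds the improvement in fit that a given radius can provide. The second shows that nothing is gained by giving different states to points of one cluster. Together they lead to the main result.

**Theorem 2.3.** *Under A.1–A.4, $\min J\to\min\mathcal E$ in probability. For every $\eta>0$, w.h.p. the summary $(\bar m,\bar\rho)$ of every solution is within $\eta$ of $\mathcal M$.*

In particular, if no element of $\mathcal M$ has $\rho=0$, then w.h.p. no solution is exact. In the other direction, a vanishing average radius can be improved to exact fusion of all the points.

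**Theorem 2.4.** *Assume A.1–A.4 and $\phi(t)=t^\alpha$. Suppose that every element of $\mathcal M$ has $\rho=0$ and distinct centres. If $\alpha=1$, suppose also that every element satisfies*
$$L_k:=\sqrt{2(pqs_k^2+p\tau^2)}<\lambda\pi_k\quad\text{for all }k.\tag{5}$$
*Then w.h.p. every solution is exact.*

## 3. Sampling threshold of the $\ell_\alpha$ penalty

Without noise, a perfect fit in (2) requires $\rho^2\ge rs^2$. This motivates the following definitions:

- Penalty of a perfect fit with centres $m$:
$$\mathcal F_p(m)=\sum_{k,l}\pi_k\pi_l\left(\|m_k-m_l\|^2+rs_k^2+rs_l^2\right)^\beta .$$
- Threshold of the configuration: $p^*=\inf\{p:\ c=(c_1,\dots,c_K)\text{ minimizes }\mathcal F_p\}$.
- Universal threshold: $p_\alpha=\inf\{p:\ T_p(\theta)\ge1\text{ for all }\theta\in[0,1]\}$, where
$$T_p(\theta)=\tfrac12(2r\theta^2)^\beta+\left((1-\theta)^2+r\theta^2\right)^\beta .$$
- Force on a cluster: $f_k=\alpha\sum_{l\ne k}\pi_l\|c_k-c_l\|^{\alpha-2}(c_k-c_l)$.

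The value of $p^*$ does not change when all distances are multiplied by the same factor.

**Theorem 3.1.** *Assume A.1–A.4 and $\phi(t)=t^\alpha$. Then $0<p^*<1$, and the following hold.*

*(a) Let $p>p^*$ and $\eta>0$. There is $\varepsilon>0$ such that, if $\lambda\le\varepsilon$ and $\tau\le\varepsilon\lambda$, then w.h.p. every solution is exact and has centre error at most $\eta$.*

*(b) Let $p<p^*$, with any $\tau\ge0$. There is $\eta>0$ such that w.h.p., for all $\lambda$ at once, every solution has centre error at least $\eta$. For each sufficiently small $\lambda$, w.h.p. no solution is exact.*

*(c) For $\alpha=1$, we have $\dfrac{p^*}{1-p^*}=2\max_k\dfrac{\|f_k\|^2}{\pi_k^2}$.*

One might hope to avoid the threshold through a favourable arrangement of the clusters, or through a larger $\lambda$. The next result gives the exact limit of what can be gained.

**Theorem 3.2.** *Let $\phi(t)=t^\alpha$.*

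*(a) Fix $p<p_\alpha$ and a partition into $K\ge2$ clusters with fixed proportions. Let $N\to\infty$ with $\log P=o(N)$. W.h.p. the sampling pattern is such that, for all data $x_i$ and all $\lambda$, no solution is exact.*

*(b) Every configuration has $p^*\ge p_\alpha$, with equality for two clusters of equal size.*

*(c) We have $p_1=2/3$, and $\frac12(4/9)^{1/\alpha}\le p_\alpha\le4(4/9)^{1/\alpha}$.*

Part (a) needs no assumption on the noise, the separation or the coherence.

## 4. Results

We now evaluate the theory for clusters of equal size. We call them *equidistant* if $\|c_k-c_l\|=\delta$ for all $k\ne l$, and write $\bar c$ for the mean of the centres.

### 4.1 Study of Equidistant Clusters

**Theorem 4.1.** *Consider $K$ equal, equidistant clusters. For $\alpha=1$, we have $1-p^*=1/(K^2-K+1)$. For fixed $\alpha<1$ and $K\to\infty$,*
$$1-p^*\sim\frac{(2-\alpha)^2}{4(1-\alpha)^2}\left(\frac{2(1-\alpha)}{\alpha K}\right)^{2/(2-\alpha)}.$$

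Thus SON tolerates a missing fraction of $1/3$ with two clusters and $1/7$ with three. A small exponent helps greatly for two clusters. For any fixed exponent, however, the tolerated fraction tends to zero as $K$ grows.

### 4.2 Clustering of Noisy Data with the Convex Penalty

**Theorem 4.2.** *Assume A.1–A.4, $\phi(t)=t$ and equal cluster sizes.*

*(a) If $1-p>3/(2K^2+1)$, then w.h.p. no $\lambda$ gives an exact solution, whatever the arrangement of the centres.*

*(b) Let $K=2$ and $p_c=\frac23(1+4\tau^2/\delta^2)$. If $p>p_c$, there is a $\lambda$ for which w.h.p. every solution is exact. If $p<p_c$, then w.h.p. no $\lambda$ gives an exact solution.*

As $p\to1$, the condition in (b) becomes $\delta>2\sqrt2\,\tau$. Dunlap and Mourrat [5] found the same constant as an obstruction for fully observed balls, letting the sample size grow before the dimension.

### 4.3 Clustering with the $H_1$ Penalty

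The experiments in [7] use the $H_1$ penalty. It is smooth at the origin, so we measure its performance by the centre error.

**Theorem 4.3.** *Assume A.1–A.4, equal cluster sizes and any fixed $\tau\ge0$, and use the $H_1$ penalty. Put*
$$\gamma_K=\frac{2K\log K}{K-1}.$$
*After the limit A.4, let $p\to0$ with $\lambda/p\to0$ and $p\delta^2/\sigma^2\to\gamma\in(0,\infty)$. The following limits hold in probability, uniformly over solutions.*

*(a) If $\gamma>\gamma_K$, the centre error tends to zero.*

*(b) If $\gamma<\gamma_K$ and the clusters are equidistant, then $\frac1N\sum_i\|u_i-\bar c\|^2\to0$.*

In this regime the bandwidth should satisfy $\sigma^2<p\delta^2/\gamma_K$, and the constant cannot be improved. Additional clusters cost only a logarithmic factor in $\sigma^2$.

## 5. Conclusion

We reduced the relaxed fusion problem with missing entries to a finite-dimensional one, under A.1–A.4. Every $\ell_\alpha$ penalty needs a constant fraction of the entries, even on noiseless data where the $\ell_0$ penalty succeeds at any fixed sampling rate. For equal cluster sizes, a suitably narrow $H_1$ penalty estimates the centres at arbitrarily low rates.

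These results concern global minimizers of the unweighted problem (1). They do not describe the local minima that an iterative algorithm may reach. They also do not exclude recovering the labels by further processing of an inexact solution.

## Appendix A: Preliminaries

Translate so that $c_1=0$, and let $V$ be the span of the centres. By A.1, we may identify $V$ with a fixed Euclidean space. By A.3, its unit vectors have entries $O(P^{-1/2})$. All data entries have magnitude at most $b/\sqrt P$ for a constant $b$. Put $\nu_i=S_in_i$ and $\xi_i=(S_i-pI)\mathbf 1/\sqrt P$.

**Concentration.** Let $v$ range over $\mathbf 1/\sqrt P$ and an orthonormal basis of $V$. Each inner product among the vectors $v$, $(S_i-pI)v$ and $\nu_i$ is a sum of $P$ independent terms of size $O(1/P)$. By Hoeffding's inequality and $\log N=o(P)$, w.h.p. all of them are within $o(1)$ of their means. This gives the first three properties below, uniformly over $i\ne j$, bounded $v,v_i\in V$ and bounded scalars $t_i$.

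- **(G1)** $\|S_iv\|^2=p\|v\|^2+o(1)$, $\|\nu_i\|^2=p\tau^2+o(1)$ and $\langle\nu_i,v\rangle=o(1)$.
- **(G2)** The vectors $w_i=(S_i-pI)v_i+t_i\nu_i$ satisfy $\|w_i\|^2=pq\|v_i\|^2+pt_i^2\tau^2+o(1)$, $\langle w_i,w_j\rangle=o(1)$ and $\langle w_i,v\rangle=o(1)$.
- **(G3)** Uniformly over all unit vectors $h\in\mathbb R^P$, $\frac1N\sum_i(\langle\xi_i,h\rangle^2+\langle\nu_i,h\rangle^2)=o(1)$.
- **(G4)** Each feature is observed in a fraction $p+o(1)$ of each cluster.

For (G3), note that the Gram matrices of the $\xi_i$ and of the $\nu_i$ have bounded diagonal and $o(1)$ off-diagonal entries. Their operator norms are therefore $o(N)$. Property (G4) follows from Hoeffding's inequality and $\log P=o(N)$. From now on we argue deterministically, along an arbitrary sequence of instances satisfying (G1)–(G4).

**Solutions are bounded.** Clipping all entries of $U$ to $[-b/\sqrt P,b/\sqrt P]$ increases no term of $J$. Suppose it changes an entry in some feature. If that feature is not constant across the $u_i$, some distance strictly decreases. If it is constant, the fit strictly improves at an observed entry. Hence solutions exist, and they satisfy $\|u_i\|_\infty\le b/\sqrt P$.

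**The set $\mathcal M$.** The function $G$ is continuous, and the optimal pair in (2) has $0\le y\le s$ and $0\le z\le\tau$. We denote this pair for cluster $k$ by $(y_k,z_k)$.

If $s$ is lowered to $s'$, multiply $y$ by $s'/s$. This worsens neither the cost nor the constraint. It either strictly lowers the cost or allows a smaller $\rho$. Thus $G$ is nondecreasing in $s$. Moreover, $\mathcal E$ can be strictly lowered after projecting the $m_k$ onto the convex hull $\mathcal H$ of the centres, unless they already lie there. Also, $G=0$ once $\rho^2\ge rs^2+p\tau^2$. So $\mathcal M$ is nonempty and compact, and its elements satisfy
$$m_k\in\mathcal H,\qquad \rho_k^2\le rs_k^2+p\tau^2.\tag{6}$$

## Appendix B: Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** First let $\eta=0$, and put $s=\|d\|$. The vectors
$$e_1=\frac{Sd}{\sqrt p\,s},\qquad e_2=\frac{(I-S)d}{\sqrt q\,s},\qquad e_3=\frac{Sn}{\sqrt p\,\tau}$$
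are orthonormal. Write $\langle w,e_1\rangle=\sqrt p\,y$ and $\langle w,e_3\rangle=\sqrt p\,z$. If $s=0$ or $\tau=0$, omit the corresponding vectors and take $y=0$ or $z=0$.

Since $w\perp d$, we have $\langle w,e_2\rangle=-py/\sqrt q$. Therefore
$$\|w\|^2\ge ry^2+pz^2,\qquad\|S(d+n-w)\|^2\ge p(s-y)^2+p(\tau-z)^2,$$
which proves the case $\eta=0$.

In general, let $\chi(\eta)\ge0$ be the supremum of the possible shortfall. All quantities are continuous functions of the bounded Gram matrix of $Sd,Sn,Sw,(I-S)d,(I-S)w$. If $\chi(\eta)$ did not tend to zero, a limit of such matrices would give a counterexample with $\eta=0$. ∎

**Lemma 2.2.** Monotonicity and concavity give
$$\Gamma(\zeta,\zeta')\ge\psi(\rho^2+\rho'^2)\ge\tfrac12\psi(2\rho^2)+\tfrac12\psi(2\rho'^2).$$
Equality requires $m=m'$ and $\rho=\rho'$.

On the left of (4), the fitting terms and the pairs from different clusters agree with the corresponding terms of $\mathbb E\,\mathcal E$. The pairs within $C_k$ contribute $\lambda\pi_k^2\,\mathbb E\Gamma(Z_k,Z_k')$. The identity follows from $\mathbb E\Gamma(Z_k,Z_k')=\mathbb E\Gamma(Z_k,Z_k)+\mathbb ED(Z_k,Z_k')$. ∎

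## Appendix C: Proof of Theorem 2.3

**Upper bound.** Take $(m,\rho)\in\mathcal M$. For $i\in C_k$, set
$$u_i=m_k+\frac{y_k}{qs_k}(S_i-pI)(c_k-m_k)+\frac{z_k}{\tau}\nu_i,$$
reading $0/0$ as $0$. By (G1), the fitting term of this point is $G(s_k,\rho_k)+o(1)$. By (G2), for $j\in C_l$,
$$\|u_i-u_j\|^2\le\|m_k-m_l\|^2+\rho_k^2+\rho_l^2+o(1).$$
Hence $\min J\le\min\mathcal E+o(1)$.

**Lower bound.** We split a solution $U$ into a part of bounded rank and a spectrally small part, in the spirit of the weak regularity method of Frieze and Kannan [11].

Let $u_i'$ be the component of $u_i$ orthogonal to $V$. Its entries are $O(P^{-1/2})$, and $\Sigma=\frac1N\sum_iu_i'u_i'^{\top}$ has trace at most $b^2$. Fix $\varepsilon>0$. Let $V'$ be spanned by $V$ and the eigenvectors of $\Sigma$ with eigenvalue above $\varepsilon$.

A unit eigenvector with eigenvalue $\kappa>\varepsilon$ satisfies $v=(N\kappa)^{-1}\sum_i\langle u_i',v\rangle u_i'$. Thus $V'$ has an orthonormal basis of at most $K+b^2/\varepsilon$ vectors, all with entries $O_\varepsilon(P^{-1/2})$.

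Write $u_i=a_i+w_i$, with $a_i\in V'$ and $w_i\perp V'$. Give point $i$ the state $\zeta^i=(a_i,\|w_i\|)$. The matrix $\frac1N\sum_iw_iw_i^\top$ has eigenvalues at most $\varepsilon$ and trace at most $b^2$, so
$$\frac1{N^2}\sum_{i,j}\langle w_i,w_j\rangle^2\le\varepsilon b^2.\tag{7}$$
We have
$$\|u_i-u_j\|^2=\|a_i-a_j\|^2+\|w_i\|^2+\|w_j\|^2-2\langle w_i,w_j\rangle.$$
Since $|\psi(t)-\psi(t')|\le\psi(|t-t'|)$, Jensen's inequality and (7) give
$$R(U)\ge\frac1{N^2}\sum_{i,j}\Gamma(\zeta^i,\zeta^j)-\psi(2b\sqrt\varepsilon).$$

For the fit, put $d_i=c_{k(i)}-a_i\in V'$. Then $x_i-u_i=d_i+n_i-w_i$ and $w_i\perp d_i$. For basis vectors $v,v'$ of $V'$,
$$\langle v,(S_i-pI)v'\rangle=\langle\xi_i,\sqrt P\,v\odot v'\rangle,\qquad\|\sqrt P\,v\odot v'\|=O_\varepsilon(1),$$
where $\odot$ is the entrywise product. Expand $d_i$ in this basis. By (G3), both $\|S_id_i\|^2-p\|d_i\|^2$ and $\langle\nu_i,d_i\rangle$ have mean square $o(1)$ over $i$. The dependence of $V'$ on the data is harmless, because (G3) is uniform in $h$. Lemma 2.1 now bounds the fitting term below by $\frac1N\sum_iG(\|d_i\|,\|w_i\|)-o(1)$.

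Let $\varepsilon\to0$ sufficiently slowly and apply Lemma 2.2:
$$J(U)\ge\mathbb E\,\mathcal E(Z_1,\dots,Z_K)+\lambda\sum_k\pi_k^2\,\mathbb ED(Z_k,Z_k')-o(1).$$
With the upper bound, this shows that $\min J\to\min\mathcal E$, that $\mathbb E\,\mathcal E(Z)\to\min\mathcal E$, and that $\mathbb ED(Z_k,Z_k')\to0$.

**Convergence of the summary.** The states are bounded. The defect $D$ is a continuous function of $(\|m-m'\|,\rho,\rho')$ that vanishes only for equal states. Hence $Z_k-Z_k'\to0$ in mean square.

By (7), the mean of $w_i$ over $C_k$ tends to zero. It follows that $Z_k-(\bar m_k,\bar\rho_k)\to0$ in mean square, and so $\mathcal E(\bar m,\bar\rho)\to\min\mathcal E$. The $\bar m_k$ and $V$ span at most $2K$ dimensions. By compactness, the distance from $(\bar m,\bar\rho)$ to $\mathcal M$ tends to zero. ∎

## Appendix D: Proof of Theorem 2.4

By Theorem 2.3, it suffices to treat a sequence of solutions whose summaries converge to some $(m,0)\in\mathcal M$. Put $\zeta_l=(m_l,0)$.

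**No point is left behind.** For a state $\zeta=(a,t)$, define
$$h_k(\zeta)=G(\|a-c_k\|,t)+2\lambda\sum_l\pi_l\Gamma(\zeta,\zeta_l).$$
Replacing $\zeta_k$ by $\zeta$ changes $\mathcal E$ by $\pi_k[h_k(\zeta)-h_k(\zeta_k)]-2\lambda\pi_k^2D(\zeta,\zeta_k)$. This change is nonnegative, so
$$h_k(\zeta)-h_k(\zeta_k)\ge2\lambda\pi_kD(\zeta,\zeta_k).\tag{8}$$

For $i\in C_k$, the vector $u_i$ minimizes
$$u\mapsto\|S_i(u-x_i)\|^2+\frac{2\lambda}N\sum_{j\ne i}\|u-u_j\|^\alpha.$$
Uniformly in $i$ and bounded $u$, the second term is $2\lambda\sum_l\pi_l\|u-m_l\|^\alpha+o(1)$.

Write $u_i=a+w$ with $a\in V$ and $w\perp V$, and let $\zeta=(a,\|w\|)$. By (G1) and Lemma 2.1, the value at $u_i$ is at least $h_k(\zeta)-o(1)$. The value at $m_k$ is $h_k(\zeta_k)+o(1)$. Then (8) gives $D(\zeta,\zeta_k)=o(1)$, uniformly in $i$. Hence $\max_i\|u_i-m_{k(i)}\|\to0$. In particular, different clusters stay apart.

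**Fusion is exact.** Fix $k$. Replace $u_i$ by $\bar m_k+t(u_i-\bar m_k)$ for $i\in C_k$. Then $J$ is differentiable at $t=1$, and its derivative there vanishes:
$$\frac1N\sum_{i\in C_k}\langle g_i,u_i-\bar m_k\rangle+\frac{\lambda\alpha}{N^2}\sum_{i,j\in C_k}\|u_i-u_j\|^\alpha=0,$$
where
$$g_i=2S_i(u_i-x_i)+\frac{2\lambda\alpha}N\sum_{j\notin C_k}\|u_i-u_j\|^{\alpha-2}(u_i-u_j).$$
The second term of $g_i$ is independent of $i$ up to $o(1)$. So (G2) gives $\|g_i-g_j\|\le2L_k+o(1)$. Also,
$$\sum_{i\in C_k}\langle g_i,u_i-\bar m_k\rangle=\frac1{2\pi_kN}\sum_{i,j\in C_k}\langle g_i-g_j,u_i-u_j\rangle.$$
Therefore
$$\lambda\alpha\pi_k\sum_{i,j\in C_k}\|u_i-u_j\|^\alpha\le(L_k+o(1))\sum_{i,j\in C_k}\|u_i-u_j\|.$$
These distances are uniformly $o(1)$. If $\alpha<1$, they must therefore all eventually vanish. If $\alpha=1$, the same follows from (5). ∎

## Appendix E: Proof of Theorem 3.1

The value $\mathcal F_p(c)$ does not depend on $p$, while $\mathcal F_p(m)$ strictly increases with $p$ for $m\ne c$. So $c$ is the unique minimizer when $p>p^*$, and is not a minimizer when $p<p^*$.

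Since $\|m_k-m_l\|^\alpha\ge\|c_k-c_l\|^\alpha-s_k^\alpha-s_l^\alpha$,
$$\mathcal F_p(m)-\mathcal F_p(c)\ge\sum_k\pi_ks_k^\alpha\left(\pi_k(2r)^\beta-2\right).$$
Hence $p^*<1$. Positivity follows from the bounds $p^*\ge p_\alpha>0$ proved in Appendix F.

**(c)** For $\alpha=1$, the function $\mathcal F_p$ is convex. Its derivative at $c$ in the direction $(v_k)$ is
$$\sum_k\left(\pi_k^2\sqrt{2r}\,\|v_k\|+2\pi_k\langle f_k,v_k\rangle\right).$$
This is nonnegative in all directions precisely when $r\pi_k^2\ge2\|f_k\|^2$ for all $k$.

**(a)** Take any sequence with $\lambda\to0$ and $\tau/\lambda\to0$, and corresponding minimizers $(m,\rho)$ of $\mathcal E$. It suffices to show that $m\to c$ and that the hypotheses of Theorem 2.4 eventually hold.

We have $\mathcal E(m,\rho)\le\mathcal E(c,0)=p\tau^2+\lambda\mathcal F_p(c)$, so $s_k-y_k\to0$. Any limit point therefore satisfies $\rho_k^2\ge rs_k^2$ and has penalty at most $\mathcal F_p(c)$. Since $c$ is the unique minimizer of $\mathcal F_p$, we get $(m,\rho)\to(c,0)$.

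Suppose that $\rho_k>0$. Set $\rho_k=0$, and move $m_k$ towards $c_k$ by the distance $y_k\le\rho_k/\sqrt r$. This has three effects:

- The fitting cost rises by at most $2\pi_kp\tau z_k\le2\pi_k\tau\rho_k$.
- The terms involving other clusters rise by at most $2\lambda\pi_k(\|f_k\|+o(1))y_k$.
- The diagonal term falls by $\lambda\pi_k^2(\sqrt2\rho_k)^\alpha$.

The total change is at most
$$\lambda\pi_k\left[2\rho_k\left(\|f_k\|/\sqrt r+o(1)\right)-\pi_k(\sqrt2\rho_k)^\alpha\right].$$
For $\alpha<1$ this is eventually negative because $\rho_k\to0$. For $\alpha=1$ it is eventually negative by (c). So $\rho=0$ eventually.

Stationarity in $m_k$ now gives $p(c_k-m_k)=\lambda(f_k+o(1))$. Thus $L_k^2=\lambda^2(2\|f_k\|^2/r+o(1))$, and for $\alpha=1$ condition (5) follows from (c).

**(b)** Choose $m\in V^K$ with $\mathcal F_p(m)<\mathcal F_p(c)$. This is possible because projection onto $V$ does not increase $\mathcal F_p$. For $i\in C_k$, put $\Delta_i=q^{-1}(I-S_i)(m_k-c_k)$. Adding $\Delta$ to $U$ does not change the fit.

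Let $U^0=(c_{k(i)})_i$. Since $c_k+\Delta_i=m_k+q^{-1}(S_i-pI)(c_k-m_k)$, property (G2) gives $R(U^0+\Delta)=\mathcal F_p(m)+o(1)$. Also, $R(U^0)=\mathcal F_p(c)$. For any $U,U'$,
$$|R(U)-R(U')|\le2\Big(\frac1N\sum_i\|u_i-u_i'\|^2\Big)^\beta.$$
So any $U$ with centre error below $\eta$ satisfies
$$R(U+\Delta)-R(U)\le\mathcal F_p(m)-\mathcal F_p(c)+4\eta^\beta+o(1).$$
For small $\eta$ this is negative, and $U$ is not a solution for any $\lambda$.

Finally, an exact solution has $\bar\rho=0$, and Theorem 2.3 gives $\mathcal E(\bar m,0)\le\mathcal E(c,0)+o(1)$. As $G(s,0)=p(s^2+\tau^2)$, its centre error is at most $\lambda\mathcal F_p(c)/p+o(1)$. This is impossible when $\lambda<p\eta/\mathcal F_p(c)$. ∎

## Appendix F: Proof of Theorem 3.2

We first prove an inequality for arbitrary points $m_k$ with distances $d_{kl}$. For $\theta\in[0,1]$,
$$\sum_{j,k,l}\pi_j\pi_k\pi_l\left((1-\theta)^2d_{kl}^2+r\theta^2(d_{jk}^2+d_{jl}^2)\right)^\beta\le T_p(\theta)\sum_{k,l}\pi_k\pi_ld_{kl}^\alpha.\tag{9}$$

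For a triple $j,k,l$, the vector $t=(d_{kl}^\alpha,d_{jk}^\alpha,d_{jl}^\alpha)$ satisfies the triangle inequalities. It is therefore a nonnegative combination of $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. This is the standard cut decomposition of a three-point metric. By Minkowski's inequality, the function
$$\Lambda(t)=\sum_{\rm cyclic}\left((1-\theta)^2t_1^{1/\beta}+r\theta^2t_2^{1/\beta}+r\theta^2t_3^{1/\beta}\right)^\beta$$
is subadditive. It is also positively homogeneous, and equals $2T_p(\theta)$ at each of the three vectors. Hence $\Lambda(t)\le T_p(\theta)(t_1+t_2+t_3)$. Averaging over triples gives (9).

**(a)** We use only (G4). Fix $\theta$ with $T_p(\theta)<1$. Suppose that $U$ equals $m_k$ on $C_k$, with distinct $m_k$. For $1\le j\le K$, define
$$u_i^{(j)}=m_k+\frac\theta q(I-S_i)(m_j-m_k),\qquad i\in C_k.$$
Each $U^{(j)}$ has the same fit as $U$. The penalty is homogeneous, so in comparing penalties we may assume $\max d_{kl}=1$. Then $R(U)\ge\min_k\pi_k^2$.

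By (G4), over $i\in C_k$ the vector $u_i^{(j)}$ has mean $m_k+\theta(m_j-m_k)+o(1)$ and total variance $r\theta^2d_{jk}^2+o(1)$. These errors are uniform in $m$. Jensen's inequality and (9) give
$$\sum_j\pi_jR(U^{(j)})\le T_p(\theta)R(U)+o(1)<R(U).$$
So $U$ is not a solution.

**(b)** Apply (9) to the true centres. Its left side is $\sum_j\pi_j\mathcal F_p(m^{(j)})$, where $m_k^{(j)}=c_k+\theta(c_j-c_k)$. Hence $p^*\ge p_\alpha$.

Now take two equal clusters, with $\delta=1$ and $p>p_\alpha$. Put $A=\frac12(2r)^\beta$. By homogeneity, $T_p\ge1$ says that
$$Aa^\alpha+(x^2+ra^2)^\beta\ge(x+a)^\alpha\qquad(x,a\ge0).$$
Let $x=\|m_1-m_2\|$. Using this inequality in the first and third steps below,
$$\begin{aligned}2\mathcal F_p(m)=As_2^\alpha+As_1^\alpha+(x^2+rs_2^2+rs_1^2)^\beta&\ge As_2^\alpha+\Big(\sqrt{x^2+rs_2^2}+s_1\Big)^\alpha\\&\ge As_2^\alpha+\left((x+s_1)^2+rs_2^2\right)^\beta\\&\ge(x+s_1+s_2)^\alpha\ge1=2\mathcal F_p(c).\end{aligned}$$
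Hence $p^*=p_\alpha$.

**(c)** For two equal clusters and $\alpha=1$, we have $\|f_k\|=\pi_k=1/2$. Theorem 3.1(c) then gives $p_1=2/3$.

The lower bound follows from $T_p(q)=\frac12(2pq)^\beta+p^\beta\le\frac32(2p)^\beta$.

For the upper bound, suppose that $p\ge4(4/9)^{1/\alpha}$, that is, $\frac32(p/4)^\beta\ge1$. For $\theta\ge\frac12$, both $2r\theta^2$ and $(1-\theta)^2+r\theta^2$ are at least $p/4$, so $T_p(\theta)\ge1$. On $[0,\frac12]$, we have $T_p(\theta)\ge A\theta^\alpha+(1-\theta)^\alpha$. This minorant is concave, equals $1$ at $0$, and is at least $\frac32(p/4)^\beta$ at $\frac12$. So $T_p\ge1$ there too. ∎

## Appendix G: Proof of Theorem 4.1

Take $\delta=1$, so that $\|c_k-\bar c\|^2=(K-1)/(2K)$. For $\alpha=1$ we have $f_k=c_k-\bar c$, and Theorem 3.1(c) gives $p^*/(1-p^*)=K(K-1)$.

Let $\alpha<1$ and $v_k=c_k-m_k$. Let $X_k$ equal $c_k$ with probability $p$, and $b_k=c_k-v_k/q$ otherwise. The $(k,l)$ bracket in $\mathcal F_p$ is $\mathbb E\|X_k-X_l'\|^2$, where $X'$ is an independent copy of $X$. Projecting the $b_k$ onto $\mathcal H$ increases none of these brackets. Since $\mathcal H$ has diameter $1$, it suffices to consider $s_k\le q$.

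For $k\ne l$, the bracket is $1+x_{kl}$, where
$$x_{kl}=-2\langle v_k-v_l,c_k-c_l\rangle+\|v_k-v_l\|^2+rs_k^2+rs_l^2,\qquad|x_{kl}|\le5(s_k+s_l).$$
Using $(1+x)^\beta=1+\beta x+O(x^2)$ for $x\ge-1$, we obtain
$$K^2\left(\mathcal F_p(m)-\mathcal F_p(c)\right)=\sum_k\left[(2rs_k^2)^\beta-4\beta K\langle v_k,c_k-\bar c\rangle+2\beta(K-1)(r+O(1))s_k^2\right].$$
The implied constant depends only on $\alpha$. Put $h=\sqrt{2r}\,s_k$. For given $h>0$, the $k$th summand is smallest when $v_k$ points along $c_k-\bar c$. As $K,r\to\infty$, it then equals
$$\beta Kh\left[\frac{h^{\alpha-1}}{\beta K}+(1+o(1))h-\frac{2+o(1)}{\sqrt r}\right].$$
The function $h^{\alpha-1}/(\beta K)+h$ has minimum $\frac{2-\alpha}{1-\alpha}h_0$, attained at $h_0=\left(\frac{1-\alpha}{\beta K}\right)^{1/(2-\alpha)}$.

Fix $\varepsilon\in(0,1)$, and choose $r$ by $2/\sqrt r=(1\pm\varepsilon)\frac{2-\alpha}{1-\alpha}h_0$. With the minus sign, all summands are nonnegative for large $K$. With the plus sign, the choice $h=h_0$ makes them all negative. This choice is allowed, since it gives $s_k\le1/(\sqrt2\,r)\le q$ for large $K$. As $q\sim1/r$, the formula follows. ∎

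## Appendix H: Proof of Theorem 4.2

**Necessity.** We use the subgradient conditions, as is done for complete data in [2, 5]. Let an exact solution equal $m_k$ on $C_k$, and put
$$\tilde f_k=\sum_{l\ne k}\pi_l\frac{m_k-m_l}{\|m_k-m_l\|}.$$
There are vectors $e_{ij}=-e_{ji}$ of norm at most $1$ such that
$$g_i:=S_i(x_i-m_k)=\lambda\tilde f_k+\frac\lambda N\sum_{j\in C_k}e_{ij},\qquad i\in C_k.$$
Let $\mathbb E$ average over independent uniform $i,j\in C_k$. Antisymmetry gives $\mathbb Eg_i=\lambda\tilde f_k$ and
$$\mathbb E\|g_i-g_j\|^2=\lambda\pi_k\,\mathbb E\langle e_{ij},g_i-g_j\rangle.$$
By the Cauchy–Schwarz inequality, $\mathbb E\|g_i-g_j\|^2\le\lambda^2\pi_k^2$.

Now $g_i=S_i(c_k-m_k)+\nu_i$. Recall that $\tau$ is fixed, and that $\nu_i=0$ if $\tau=0$. By (G1), (G3) and (G4), uniformly in $m_k$,
$$\mathbb Eg_i=p(c_k-m_k)+o(s_k+\tau),\qquad\mathbb E\|g_i-g_j\|^2=(2+o(1))(pqs_k^2+p\tau^2).$$
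It follows that $s_k+\tau=O(\lambda)$. Hence, uniformly in $\lambda$,
$$p(c_k-m_k)=\lambda\tilde f_k+o(\lambda),\qquad\frac2r\|\tilde f_k\|^2+\frac{2p\tau^2}{\lambda^2}\le\pi_k^2+o(1).\tag{10}$$

For (a), recall that the cosines of the angles of a triangle, possibly flat, sum to at least $1$. Expanding the squares gives
$$K^2\sum_k\|\tilde f_k\|^2\ge K(K-1)+2\binom K3=\frac{K(K^2-1)}3.$$
So (10) requires $r\ge2(K^2-1)/3$, that is, $q\le3/(2K^2+1)$.

For (b), we have $\tilde f_1=-\tilde f_2=e/2$, where $e$ is the unit vector along $m_1-m_2$. By (10),
$$c_1-c_2=m_1-m_2+(\lambda/p)e+o(\lambda),$$
so $\lambda\le p\delta+o(1)$. The inequality in (10) then requires $2q+8\tau^2/\delta^2\le p$, which is $p\ge p_c$.

**Sufficiency.** Let $K=2$ and $p>p_c$. Choose $\lambda<p\delta$ with $\frac1{2r}+\frac{2p\tau^2}{\lambda^2}<\frac14$.

The strictly convex function $\mathcal E(\cdot,0)$ is minimized by moving each centre a distance $\lambda/(2p)$ towards the other. Call this point $m^0$. Its centres are distinct, and it satisfies (5).

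By the Cauchy–Schwarz inequality,
$$G(s_k,0)-G(s_k,\rho_k)\le2p(s_ky_k+\tau z_k)\le\sqrt2L_k\rho_k.$$
Thus
$$\mathcal E(m,\rho)\ge\mathcal E(m,0)+\sqrt2\sum_k\pi_k(\lambda\pi_k-L_k)\rho_k,$$
and $(m^0,0)$ is a strict local minimizer.

The function $G$ is jointly convex and nondecreasing in $s$, so $\mathcal E$ is convex for $\alpha=1$. Hence $\mathcal M=\{(m^0,0)\}$, and Theorem 2.4 applies. ∎

## Appendix I: Proof of Theorem 4.3

Take $\delta=1$. By (6), the minimizers of $\mathcal E$ have bounded centres and $\rho\to0$. By Theorem 2.3, it suffices to identify the limit of any convergent sequence of their centres.

**Reduction to groups.** The penalty term in (3) is $\lambda(1-Y/K^2)$, where
$$Y=\sum_{k,l}\exp\left(-\frac{\|m_k-m_l\|^2+\rho_k^2+\rho_l^2}{2\sigma^2}\right).$$
Any choice of centres has zero fitting cost when $\rho_k^2=rs_k^2+p\tau^2$. A minimizer must therefore have $Y$ at least as large as each such competitor. It must also have fitting cost at most $\lambda=o(p)$. The latter gives $y_k=s_k+o(1)$ and $z_k=\tau+o(1)$, so
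$$\rho_k^2/\sigma^2\ge\gamma(s_k^2+\tau^2)+o(1).$$

Partition $\{1,\dots,K\}$ into groups $B$ whose centres share a limit $m_B$. Since $\sigma\to0$, the terms of $Y$ from different groups vanish in the limit. Hence
$$\limsup e^{\gamma\tau^2}Y\le\sum_BW_B^2,\qquad W_B=\sum_{k\in B}e^{-\gamma\|m_B-c_k\|^2/2}.\tag{11}$$

Let $\omega$ be the probability vector proportional to the summands of $W_B$, and let $\operatorname{Ent}(\omega)$ be its Shannon entropy. We have
$$\sum_k\omega_k\|m_B-c_k\|^2\ge\tfrac12\sum_{k,l}\omega_k\omega_l\|c_k-c_l\|^2\ge\tfrac12(1-\|\omega\|^2).$$
Therefore
$$2\log W_B=2\operatorname{Ent}(\omega)-\gamma\sum_k\omega_k\|m_B-c_k\|^2\le2\operatorname{Ent}(\omega)-\frac\gamma2(1-\|\omega\|^2).\tag{12}$$
Equality requires $m_B=\sum_k\omega_kc_k$. The right side is the functional familiar from the mean-field Potts model. We need only an elementary bound for it.

**Entropy bound.** Let $j=|B|\ge2$ and $\Phi(x)=x\log x-x+1$. The ratio
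$$\frac{\Phi(x)}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$$
is decreasing in $x$. Also, $\Phi(j)\ge\frac12(j-1)\log j$, because $\log j\ge2(j-1)/(j+1)$. As $j\omega_k\le j$,
$$\log j-\operatorname{Ent}(\omega)=\frac1j\sum_k\Phi(j\omega_k)\ge\frac{j\log j}{2(j-1)}\left(\|\omega\|^2-\frac1j\right).$$
This rearranges to $2\operatorname{Ent}(\omega)\le\log j+\frac{\gamma_j}2(1-\|\omega\|^2)$. Since $\gamma_j\le\gamma_K$, (12) gives
$$W_B^2\le|B|\exp\left(\frac{\gamma_K-\gamma}2(1-\|\omega\|^2)\right).\tag{13}$$
This also holds when $|B|=1$.

**(a)** The competitor $m=c$ shows that $\sum_BW_B^2\ge K$. If $\gamma>\gamma_K$, then (13) gives $W_B^2\le|B|$, strictly when $|B|\ge2$. So all groups are singletons with $W_B=1$. This means that $m_k\to c_k$.

**(b)** For equidistant clusters, the competitor $m_k=\bar c$ shows that
$$\sum_BW_B^2\ge K^2e^{-\gamma(K-1)/(2K)}=K\exp\left(\frac{\gamma_K-\gamma}2\Big(1-\frac1K\Big)\right).$$
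We always have $\|\omega\|^2\ge1/K$. If $\gamma<\gamma_K$, then (13) forces a single group, a uniform $\omega$, and equality in (12). Hence $m_k\to\bar c$ for every $k$. ∎
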